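\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amssymb, amsthm, natbib}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\dd}{{\rm d}}

\begin{document}

\title{A Short Proof of the Optimality of Plug-in Densities\\ under the Wasserstein Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matsuda and Strawderman proved that, for location and location-scale families under the $L^2$ Wasserstein loss, only plug-in densities need to be considered and the Bayes rule plugs in the posterior means.
We derive this theorem by expanding one square, with no matrix inequality and no optimal transport theory.
We also obtain their dominance result for the normal model from a direct risk calculation, under a weaker condition on the sample size and the dimension.
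\end{abstract}

\section{Introduction}
Let $x^n=(x_1,\ldots,x_n)$ be a sample from a density $p(\cdot \mid \theta)$ on $\mathbb{R}^d$ with $\theta$ unknown.
A predictive density $\hat p(\cdot \mid x^n)$ is an estimate of the law of the next observation.
Its risk under the $L^2$ Wasserstein loss is
\[
R(\theta,\hat p)=\E_\theta\, W_2\bigl(p(\cdot\mid\theta),\hat p(\cdot\mid x^n)\bigr)^2,
\qquad W_2(p,q)^2=\inf \E\|X-Y\|^2,
\]
where the infimum runs over all couplings, that is, all pairs with $X\sim p$ and $Y\sim q$.
One predictive density dominates another if its risk is nowhere larger and somewhere smaller.
Given a possibly improper prior $\pi$, a Bayesian predictive density $\hat p_\pi$ minimizes the posterior expected loss for each $x^n$.
By Tonelli's theorem, it also minimizes $\int R(\theta,\hat p)\pi(\dd\theta)$.

For the Kullback--Leibler loss, the Bayes rule is the posterior mixture of the model densities \citep{Aitchison}.
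\cite{MS} found that the Wasserstein loss behaves differently.
Their main theorem states that, in location and location-scale families, the plug-in densities are a complete class and $\hat p_\pi$ is the model density at the posterior mean (their Propositions 3.1 and 4.1 and Theorems 3.2 and 4.2; we follow the arXiv version throughout).
Their proof quotes the centering formula of \cite{Givens} and the covariance bound of \cite{Gelbrich} with its case of equality, and then passes from a covariance matrix to a scalar through two further inequalities.
Gelbrich's bound in turn contains the extremal problem for cross-covariance matrices solved by \cite{Olkin}.

Other routes to the Bayes rule are available, because $\hat p_\pi$ is a Wasserstein barycenter of the posterior \citep{Backhoff}.
\cite{Boissard} and \cite{Bigot} used optimal transport theory to identify barycenters of deformations of a fixed measure.
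For finitely many normal laws with diagonal covariances, Appendix G.1 of the preprint \cite{Distill} bounds the cost in each coordinate by the Cauchy--Schwarz inequality and exhibits a coupling that attains the bound.

Here we replace all such bounds by an identity.
We describe an arbitrary predictive density by its location, its scale and its shape.
The loss is then a sum of three nonnegative terms, and the last one vanishes at the shape of the model, which the statistician knows.
The complete class, the Bayes rule, its risk and its uniqueness can all be read off from this sum.
The identity itself is not new.
It expresses the cone structure of the Wasserstein space \citep[Lemma 3.2 and Theorem 1.3]{TY}; see also \cite{Carlen} and \cite{Wang}.
For $d=1$ it is the familiar location--size--shape decomposition \citep{Irpino}.
Our observation is that this identity, whose proof takes two lines, suffices for the whole theorem.

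\cite{MS} also gave a Bayes rule that dominates the best equivariant one in the normal model, by combining a theorem of \cite{Maruyama} for the mean with a theorem of \cite{Kubokawa} for the scale.
We need neither theorem, because the gain from shrinking the mean turns out to cover any loss from changing the scale.

Section 2 contains the identity.
Sections 3 and 4 deduce the main theorem for the two families.
The normal model is treated at the end of Section 4, and Section 5 comments on the scope of the method.

\section{Preliminaries}
\subsection{Wasserstein distance}
Fix $v>0$, and call a density $g$ on $\mathbb{R}^d$ a \emph{shape} if
\[
\int z\,g(z)\,\dd z=0,\qquad \int \|z\|^2 g(z)\,\dd z=v.
\]
For $\mu\in\mathbb{R}^d$ and $\sigma>0$, put $g_{\mu,\sigma}(y)=\sigma^{-d}g((y-\mu)/\sigma)$.
By standardization, every density with finite second moment equals $g_{\hat\mu,\hat\sigma}$ for exactly one triple $(\hat\mu,\hat\sigma,g)$ with $g$ a shape.
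Here $\hat\mu$ is its mean and $v\hat\sigma^2$ is the trace of its covariance.

\begin{lemma}\label{lem_id}
For any shapes $f$ and $g$,
\begin{equation}\label{id}
W_2(f_{\mu,\sigma},g_{\hat\mu,\hat\sigma})^2=\|\hat\mu-\mu\|^2+v(\hat\sigma-\sigma)^2+\sigma\hat\sigma\,W_2(f,g)^2.
\end{equation}
\end{lemma}
\begin{proof}
The couplings of $f_{\mu,\sigma}$ and $g_{\hat\mu,\hat\sigma}$ are the pairs $(\mu+\sigma Z,\hat\mu+\hat\sigma U)$ with $Z\sim f$ and $U\sim g$.
For each of them,
\begin{align*}
\E\|\mu+\sigma Z-\hat\mu-\hat\sigma U\|^2
&=\|\hat\mu-\mu\|^2+v\sigma^2+v\hat\sigma^2-2\sigma\hat\sigma\,\E[Z^\top U]\\
&=\|\hat\mu-\mu\|^2+v(\hat\sigma-\sigma)^2+\sigma\hat\sigma\,\E\|Z-U\|^2.
\end{align*}
Take the infimum over $(Z,U)$.
\end{proof}

The coupling $U=Z$ gives $W_2(f,f)=0$.
For strictness and uniqueness only, we also use that $W_2(f,g)>0$ for distinct laws, which follows from $|\E e^{i\xi^\top Z}-\E e^{i\xi^\top U}|^2\le\|\xi\|^2\,\E\|Z-U\|^2$.

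All models below have finite second moments.
Reporting a density with infinite second moment therefore incurs infinite loss, and any model density does better.
We disregard such reports.

\subsection{Tools for risk comparison}
Two classical facts will be needed for the normal model, but not for the main theorem.
The first is the integration by parts formula of \cite{Stein}: if $x\sim{\rm N}_d(\theta,I_d)$ and $G:\mathbb{R}^d\to\mathbb{R}^d$ has a bounded continuous derivative, then $\E[(x-\theta)^\top G(x)]=\E[{\rm div}\,G(x)]$.
The second is the sign change argument from the theory of monotone likelihood ratios \citep{Karlin}.

\begin{lemma}\label{lem_sign}
Let $u$ be a function on an interval with $\int u=0$, such that $u\le0$ to the left of an interior point $t_0$ and $u\ge0$ to its right.
If $h$ is non-decreasing and $hu$ is integrable, then $\int hu\ge0$.
\end{lemma}
\begin{proof}
We have $\int hu=\int(h-h(t_0))u$, and the last integrand is nonnegative.
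\end{proof}

\section{Location family}
Let $f$ be a density with mean zero and $v=\int\|z\|^2f(z)\,\dd z<\infty$.
The model is $p(y\mid\mu)=f_{\mu,1}(y)=f(y-\mu)$, and the data are denoted by $x$.

\begin{proposition}\label{prop_loc}
Replacing a predictive density $\hat p$ with mean $\hat\mu(x)$ by the plug-in density $f_{\hat\mu(x),1}$ lowers the loss to $\|\hat\mu(x)-\mu\|^2$.
The decrease is strict for every $\mu$ whenever the two densities define different laws.
\end{proposition}
\begin{proof}
Write $\hat p=g_{\hat\mu,\hat\sigma}$ and put $\sigma=1$ in \eqref{id}.
The last two terms are nonnegative, and both vanish exactly when $\hat\sigma=1$ and $g=f$.
\end{proof}

Hence the risk never increases.
It strictly decreases at each parameter value where the new risk is finite and the replacement changes $\hat p$ with positive probability.
This is the complete class property, and the same remark applies to Proposition \ref{prop_locs} below.

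\begin{theorem}\label{th_loc}
If the posterior mean $\hat\mu^\pi(x)$ exists, then $\hat p_\pi(y\mid x)=f(y-\hat\mu^\pi(x))$ is a Bayesian predictive density, and $R(\mu,\hat p_\pi)=\E_\mu\|\hat\mu^\pi(x)-\mu\|^2$.
\end{theorem}
\begin{proof}
By Proposition \ref{prop_loc}, it remains to minimize $\E[\|\hat\mu-\mu\|^2\mid x]$ over $\hat\mu$, and the posterior mean does so.
\end{proof}

Proposition \ref{prop_loc} also shows that plugging in a minimax, or best equivariant, estimator of $\mu$ under quadratic loss gives a predictive density with the same property.

\section{Location-scale family}
Now let $f$ be a shape with $v=d$, and let the model be $p(y\mid\mu,\sigma)=f_{\mu,\sigma}(y)$.
This includes the setting of \cite{MS}, where $f$ has covariance $I_d$.

\begin{proposition}\label{prop_locs}
Write a predictive density as $\hat p=g_{\hat\mu,\hat\sigma}$, where $\hat\mu$, $\hat\sigma$ and the shape $g$ depend on $x^n$.
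Replacing it by the plug-in density $f_{\hat\mu,\hat\sigma}$ lowers the loss to $\|\hat\mu-\mu\|^2+d(\hat\sigma-\sigma)^2$.
The decrease equals $\sigma\hat\sigma W_2(f,g)^2$, so it is strict for every $(\mu,\sigma)$ unless $g=f$.
\end{proposition}
\begin{proof}
Compare \eqref{id} for $g$ with \eqref{id} for $g=f$.
\end{proof}

\begin{theorem}\label{th_locs}
If the posterior means $\hat\mu^\pi(x^n)$ and $\hat\sigma^\pi(x^n)$ of $\mu$ and $\sigma$ exist, then $\hat p_\pi=f_{\hat\mu^\pi,\hat\sigma^\pi}$ is a Bayesian predictive density, and
\[
R((\mu,\sigma),\hat p_\pi)=\E_{\mu,\sigma}\|\hat\mu^\pi(x^n)-\mu\|^2+d\,\E_{\mu,\sigma}(\hat\sigma^\pi(x^n)-\sigma)^2.
\]
It is the only one if the posterior has finite second moments.
\end{theorem}
\begin{proof}
By \eqref{id}, the posterior expected loss of $g_{\hat\mu,\hat\sigma}$ is
\[
\E[\|\hat\mu-\mu\|^2\mid x^n]+d\,\E[(\hat\sigma-\sigma)^2\mid x^n]+\hat\sigma^\pi\hat\sigma\,W_2(f,g)^2.
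\]
The choice $(\hat\mu,\hat\sigma,g)=(\hat\mu^\pi,\hat\sigma^\pi,f)$ minimizes all three terms at once, and no other choice does so when they are finite.
The risk is the expectation of \eqref{id} with $g=f$.
\end{proof}

This completes the proof of the main theorem.
The replacement in Proposition \ref{prop_locs} commutes with translations and dilations, so the best equivariant predictive density plugs in the best equivariant estimators of $\mu$ and $\sigma$.

For a predictive density with covariance $\hat\Sigma$, we plugged in the scale $(d^{-1}{\rm tr}\,\hat\Sigma)^{1/2}$, whereas \cite{MS} chose $d^{-1}{\rm tr}(\hat\Sigma^{1/2})$.
This change is what removes matrices from the argument.
Their choice can be recovered as well.

\begin{corollary}
Suppose that $f$ has covariance $I_d$.
Let $\hat p$ have mean $\hat\mu$ and covariance $\hat\Sigma$, and put $\tilde\sigma=d^{-1}{\rm tr}(\hat\Sigma^{1/2})$.
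Then $f_{\hat\mu,\tilde\sigma}$ has strictly smaller loss than $\hat p$ for every $(\mu,\sigma)$, unless the two laws coincide.
\end{corollary}
\begin{proof}
Use orthonormal coordinates in which $\hat\Sigma^{1/2}={\rm diag}(t_1,\ldots,t_d)$.
The $k$th marginals of $f_{\mu,\sigma}$ and $\hat p$ have standard deviations $\sigma$ and $t_k$.
Bounding each coordinate of a coupling by Lemma \ref{lem_id} with $d=v=1$ and summing, we get
\[
W_2(f_{\mu,\sigma},\hat p)^2\ge\|\hat\mu-\mu\|^2+\sum_k(t_k-\sigma)^2
=W_2(f_{\mu,\sigma},f_{\hat\mu,\tilde\sigma})^2+\sum_k(t_k-\tilde\sigma)^2.
\]
If the last sum is zero, then $\tilde\sigma=\hat\sigma$ and Proposition \ref{prop_locs} applies.
\end{proof}

\medskip
We turn to the application to the normal model.
Let $x_1,\ldots,x_n\sim{\rm N}_d(\mu,\sigma^2I_d)$ be independent with $n\ge2$, and put
\[
\theta=\sqrt n\,\mu,\qquad m=(n-1)d,\qquad a=\frac dm=\frac1{n-1}.
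\]
The statistics
\[
x=\sqrt n\,\bar x\sim{\rm N}_d(\theta,\sigma^2I_d),\qquad s=\sum_{i=1}^n\|x_i-\bar x\|^2\sim\sigma^2\chi^2_m
\]
are independent and jointly sufficient.
Let $w=\|x\|^2/s$ and
\[
c_k=\frac{\Gamma((k+1)/2)}{\sqrt2\,\Gamma((k+2)/2)}=\frac{\E[(\chi^2_k)^{1/2}]}{\E[\chi^2_k]}=\E[(\chi^2_{k+2})^{-1/2}].
\]
Jensen's inequality gives $kc_k^2\le1$.
The best equivariant estimators are $\bar x$ and $c_m\sqrt s$, so the best equivariant predictive density is ${\rm N}_d(\bar x,c_m^2sI_d)$.
With $\tau=\sigma^{-2}$ and a constant $\kappa\in[1,n]$, consider the prior
\begin{equation}\label{prior}
\mu\mid\lambda,\tau\sim{\rm N}_d\Bigl(0,\frac\kappa n\,\frac{1-\lambda}{\lambda\tau}I_d\Bigr),\qquad
\lambda\sim\lambda^{-1}1_{(0,1)},\qquad \tau\sim1_{(0,\infty)}.
\end{equation}
The next proposition ties the shrinkage of the scale to that of the mean.

\begin{proposition}\label{prop_post}
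Let $d\ge4$.
The posterior means under \eqref{prior} have the form
\[
\hat\mu^\pi=\Bigl(1-\frac{\psi(w)}w\Bigr)\bar x,\qquad \hat\sigma^\pi=\phi(w)\sqrt s,
\]
where $\psi$ and $\phi$ are non-decreasing, $0<\psi\le a$, $0<\phi\le c_m$, and
\begin{equation}\label{key}
\frac{\psi(w)^2}w+nd\,(c_m-\phi(w))^2\le a\,\frac{\psi(w)}w .
\end{equation}
\end{proposition}
\begin{proof}
Define $\eta\in(0,1)$ by $(1-\eta)/\eta=\kappa(1-\lambda)/\lambda$, so that $\dd\lambda/\lambda=\dd\eta/\{\eta(1+(\kappa-1)\eta)\}$.
Given $(\eta,\tau)$, we have $x\sim{\rm N}_d(0,(\eta\tau)^{-1}I_d)$, and the posterior mean of $\theta$ is $(1-\eta)x$.
Since $m+d=nd$, the posterior density of $(\eta,\tau)$ is proportional to
\[
\frac{\eta^{d/2-1}}{1+(\kappa-1)\eta}\;\tau^{nd/2}e^{-\tau s(1+\eta w)/2}.
\]
Thus, a posteriori, $\tau s(1+\eta w)\sim\chi^2_{nd+2}$ given $\eta$, and
\begin{equation}\label{post}
\pi(\eta\mid x,s)\propto\frac{\eta^{d/2-1}(1+\eta w)^{-nd/2-1}}{1+(\kappa-1)\eta}.
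\end{equation}
Writing $\rho_w$ for the posterior density of $t=\eta w$, we obtain the stated form with
\[
\psi(w)=\int t\,\rho_w(t)\,\dd t,\qquad \phi(w)=c_{nd}\int\sqrt{1+t}\,\rho_w(t)\,\dd t,
\]
\[
\rho_w(t)\propto\frac{t^{d/2-1}(1+t)^{-nd/2-1}}{1+(\kappa-1)t/w}\,1_{(0,w)}(t).
\]
These formulas also make sense for $w=\infty$, where they are beta integrals:
\[
\psi(\infty)=\frac{B(\frac d2+1,\frac m2)}{B(\frac d2,\frac m2+1)}=a,\qquad
\phi(\infty)=c_{nd}\,\frac{B(\frac d2,\frac{m+1}2)}{B(\frac d2,\frac m2+1)}=c_m.
\]

For $w<w'\le\infty$, the ratio $\rho_w/\rho_{w'}$ is non-increasing on $(0,w')$.
Hence Lemma \ref{lem_sign} applies to $u=\rho_{w'}-\rho_w$.
Taking $h(t)=t$, $\sqrt{1+t}$ and $t/2-\sqrt{1+t}$ shows that $\psi$, $\phi$ and $\psi/2-\phi/c_{nd}$ are non-decreasing on $(0,\infty]$.
In particular,
\begin{equation}\label{lip}
0\le c_m-\phi\le c_{nd}\,(a-\psi)/2.
\end{equation}

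Next, apply Lemma \ref{lem_sign} on $(0,1)$ to
\begin{align*}
u(\eta)&=-\frac2m\,\frac{\dd}{\dd\eta}\Bigl\{\eta^{d/2}(1-\eta)^{m/2}(1+\eta w)^{-nd/2}\Bigr\}\\
&=\{(1+a+w)\eta-a\}\,\eta^{d/2-1}(1-\eta)^{m/2-1}(1+\eta w)^{-nd/2-1}
\end{align*}
and $h(\eta)=(1-\eta)^{1-m/2}/(1+(\kappa-1)\eta)$.
The first line gives $\int u=0$ and the second gives the sign change.
Also $(\log h)'\ge m/2-\kappa\ge0$, because $m\ge4(n-1)\ge2n$.
By \eqref{post}, the conclusion is that $(1+a+w)\eta-a$ has nonnegative posterior mean.
As $\E[\eta\mid x,s]=\psi/w$, this says
\begin{equation}\label{low}
a-\psi\le(1+a)\,\psi/w\le2\psi/w.
\end{equation}
Now \eqref{lip}, $nd\,c_{nd}^2\le1$ and \eqref{low} give
\[
nd\,(c_m-\phi)^2\le(a-\psi)^2/4\le(a-\psi)\,\psi/w,
\]
which is \eqref{key}.
\end{proof}

The monotonicity argument above is that of \citet[Lemma 2.2]{Maruyama}, and \eqref{low} compares $\psi$ with their closed-form shrinkage function $aw/(1+a+w)$.
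With \eqref{key} in hand, the standard calculation for estimators of the type of \cite{Baranchik} handles both parameters together.

\begin{theorem}\label{th_normal}
Let $(n-1)(d-4)\ge2$ and $1\le\kappa\le n$.
Then the Bayesian predictive density for the prior \eqref{prior} has strictly smaller risk than the best equivariant predictive density at every $(\mu,\sigma)$.
\end{theorem}
\begin{proof}
Both rules are scale equivariant, so we may take $\sigma=1$.
Let $G=\psi(w)x/w$.
By Proposition \ref{prop_locs} and Theorem \ref{th_locs}, the difference $\Delta$ of the two risks satisfies
\[
n\Delta=\E\bigl[\|x-G-\theta\|^2-\|x-\theta\|^2\bigr]+nd\;\E\bigl[(\phi\sqrt s-1)^2-(c_m\sqrt s-1)^2\bigr].
\]
By \eqref{post}, the function $b(w)=\psi(w)/w$ is smooth on $[0,\infty)$ with values in $(0,1)$, and
\[
wb'(w)=-\Bigl(\frac{nd}2+1\Bigr)\,{\rm Cov}\Bigl(\eta,\frac{\eta w}{1+\eta w}\Bigm| x,s\Bigr)
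\]
is bounded.
So Stein's formula applies to $G$ for fixed $s$, with ${\rm div}\,G=(d-2)\psi/w+2\psi'$.
Expanding both differences of squares gives
\[
n\Delta=\E\Bigl[s\Bigl\{\frac{\psi^2}w+nd\,(c_m-\phi)^2\Bigr\}-2(d-2)\frac\psi w-4\psi'-2nd\,(c_m-\phi)(c_ms-\sqrt s)\Bigr].
\]
The hypothesis is equivalent to $2(d-2)\ge a(m+2)$.
Together with \eqref{key}, it yields
\[
n\Delta\le-4\,\E[\psi']+a\,\E\Bigl[\frac{\psi}{\|x\|^2}\,s(s-m-2)\Bigr]-2nd\;\E\bigl[(c_m-\phi)(c_ms-\sqrt s)\bigr].
\]
Condition on $x$.
Both $s(s-m-2)$ and $c_ms-\sqrt s$ have mean zero and change sign once, from negative to positive.
Both $-\psi(\|x\|^2/s)$ and $c_m-\phi(\|x\|^2/s)$ are non-decreasing in $s$.
By Lemma \ref{lem_sign}, the last two terms are therefore at most zero.
Finally, $\psi$ is non-decreasing and is not constant, since $0<\psi(w)<w$.
As $w$ has a positive density on $(0,\infty)$, we get $n\Delta\le-4\,\E[\psi']<0$.
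\end{proof}

Theorem \ref{th_normal} contains Theorem 4.3 of \cite{MS}, whose condition $(n-3)(d-4)\ge8$ implies ours.
The weaker condition comes from the degrees of freedom of $s$, which are $(n-1)d$ but are given there as $n-1$.
Their prior is stated for a vector $\theta$ that can be read either as $\sqrt n\,\mu$ or as $\mu$.
These readings correspond to $\kappa=1$ and $\kappa=n$.
The estimation lemmas they quote concern the first, and the proof above covers both.

\section{Conclusion}
The optimality of plug-in densities has a simple cause.
Under the $L^2$ Wasserstein loss, a wrong shape adds the cost $\sigma\hat\sigma W_2(f,g)^2$ and offsets no error in location or scale.
This holds for each value of the data, so Proposition \ref{prop_locs} and Theorem \ref{th_locs} remain true for any sampling distribution of $x^n$.

The method relies on the quadratic cost and on the scale being a scalar.
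With matrix scales $A$ and $\hat A$, the cross term in Lemma \ref{lem_id} becomes $\E[Z^\top A^\top\hat AU]$.
The best coupling of the shapes may then depend on the unknown parameter, and the present argument does not apply.

\end{document}
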